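\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ildim}{\mathrm{ILdim}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{Online Learning with Slightly Improving Agents:\\
Semialgebraic Classes, Negligible Burden and Unknown Graphs}
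\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far agents must be able to improve before natural hypothesis classes become easy to learn online. For every semialgebraic class on $[0,1]^n$ we give a learner that makes $\mathrm{polylog}(1/r)$ mistakes whenever agents can improve within distance $r$. It needs no margin, no smoothness and no knowledge of the improvement graph. As a result, $T$ adversarial agents can be classified with $\mathrm{polylog}(T)$ mistakes while the \emph{total} distance they move stays below any given constant. The exponent must grow with the class, and a single sigmoid unit destroys both guarantees. Among o-minimal languages for describing features, the bound holds exactly for the polynomially bounded ones.
\end{abstract}

\section{Introduction}
People who are evaluated by a classifier often work to meet its requirements. In the model of \emph{learning with improvements} \cite{attias,sharma} this work changes their true label, and a learner can benefit from it. If it is unsure about an applicant, it can accept a nearby profile that it trusts and let the applicant move there.

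Ashkezari and Ben-David \cite{ab} showed that the optimal online mistake bound in this model is a combinatorial parameter, the improvement Littlestone dimension $\ildim$. They separate it from the Littlestone dimension using a class in which every agent has a neighbor known to be positive. This leaves open how much improvement helps for familiar classes such as polynomial thresholds, decision trees and neural networks, all of which have infinite Littlestone dimension. They also point out that a learner may be accurate at the expense of the agents, by making them move needlessly, and they ask for the trade-off between errors and this burden.

We study both questions through the dependence of the mistake bound on the distance $r$ that an agent moves. On $[0,1]^n$, memorization makes about $r^{-n}$ mistakes on any class. To our knowledge nothing better was known for general semialgebraic classes. Our results are as follows.
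\begin{enumerate}
\item Every semialgebraic class is learnable with $\mathrm{polylog}(1/r)$ mistakes (Theorem~\ref{thm:main} in Section~\ref{sec:learner}). The agents are adversarial and the target has arbitrary real coefficients. The learner is deterministic, handles many labels and movement costs, and uses only bandit feedback. It publishes its classifier before the agent arrives, and it knows neither the improvement graph nor $r$.
\item For these classes the burden can be made negligible. For every $\delta>0$, a learner can make $\mathrm{polylog}(T/\delta)$ mistakes in $T$ rounds while all the agents together move a distance of at most $\delta$ (Subsection~\ref{sec:burden}). If the labels of some rounds are corrupted, sublinear regret is possible under the same restriction (Subsection~\ref{sec:agnostic}).
\item The polylogarithm cannot be replaced by any fixed power of the logarithm. For each $q$, some semialgebraic class has $\ildim\ge(\log(1/r))^{q-o(1)}$ (Subsection~\ref{sec:powers}).
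\item Finite VC dimension is not enough. A network with two ReLU units and one sigmoid unit forces $\Omega(1/r)$ mistakes. It forces $\Omega(T)$ mistakes on every learner, even a randomized one, whose unnecessary burden is at most $1/24$ (Subsection~\ref{sec:sigmoid}).
\item We locate the boundary between these behaviors. All classes built from linear thresholds over features definable in an o-minimal structure have polylogarithmic mistake bounds if and only if the structure is polynomially bounded (Section~\ref{sec:dichotomy}).
\end{enumerate}
For semialgebraic classes and agents who can move a little in every direction, items 1 and 2 answer the questions of \cite{ab} about burden, unknown graphs and the agnostic setting. Our upper bounds concern the dependence on $r$ and $T$ for a fixed class. Their exponents are explicit, but their leading constants come from Ramsey's theorem and are very large.

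The main difficulty is that the learner must name a point that really has the promised label. The set of such points may be arbitrarily thin, so no grid chosen in advance will meet it, and the version space has no volume lower bound. Our tool is a geometric statement in which no such quantity appears (Theorem~\ref{thm:potential}). In any polylogarithmically long sequence of points, one point can be moved by at most $r$ so that its feature vector becomes a bounded combination of the earlier ones. This holds for every semialgebraic feature map, however badly scaled.

\medskip\noindent\textbf{Related Work}

Attias et al.\ \cite{attias} introduced learning with improvements in the PAC setting. Sharma and Sun \cite{sharma} showed that, for ball improvement sets and coverable distributions, memorization learns every class. They also gave online bounds for finite classes on graphs of bounded degree. Ashkezari and Ben-David \cite{ab} removed both restrictions and introduced the multiclass, bandit and weighted versions that we use. Their dimensions are exact, but their general estimate for $\ildim$ is the Littlestone dimension \cite{littlestone}, which is infinite here.

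In strategic classification \cite{hardt} a move does not change the true label. The cost that classifiers impose on agents in that model was studied by Milli et al.\ \cite{milli}. Filmus et al.\ \cite{filmus} prove strategic PAC learnability under definability assumptions that allow exponentiation. In our problem exponentiation is exactly the obstruction. For the connection between ordinary online learning and model theory, see Chase and Freitag \cite{chase}.

Bounds logarithmic in a scale parameter are known for smoothed adversaries \cite{hrs,block}, and for benchmarks that charge the comparator for all instances near its decision boundary \cite{msz}. Guruganesh et al.\ \cite{guruganesh} instead weight each mistake by a distance. We count every mistake and let agents lie on the boundary. The bounds of \cite{hrs,msz} hold for all VC classes, which by item 4 is impossible for ours.

Several ingredients of our proof have precedents. Theorem~\ref{thm:potential} plays the role of the elliptical potential lemma (see \cite{carpentier}), whose bound depends on the norms of the vectors. Lemma~\ref{lem:vectors} is a relative of P\'or's universality theorem for vector sequences \cite{por}. Like his proof, ours uses Ramsey's theorem and linear forms that vanish at the two ends of the sequence. Lemma~\ref{lem:color} is an elementary counterpart of the orthogonality of residue field and value group \cite{vdd}. Circuit ratios are used in scale-invariant linear programming \cite{dadush}, and signs are inferred from weighted comparisons in \cite{klm}.

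\section{Notation and Setup}
The instance space is $\X=[0,1]^n$ with the sup norm, and $B(x,r)=\{v\in\X:\|v-x\|\le r\}$. Throughout, $0<r\le 1/2$ and $\log$ has base $2$. The labels are $\Y=\{z_1,\dots,z_k\}$, with values $\val(z_1)<\dots<\val(z_k)$. In the binary case $z_1=0$ and $z_2=1$. An improvement graph gives each $x$ a set $\Delta(x)\ni x$ of reachable points and nonnegative costs $\cost(x,v)$, with $\cost(x,x)=0$.

We use the protocol of \cite{ab}. In round $t$:
\begin{enumerate}
\item An agent $x_t$ arrives, and the learner chooses a classifier $\hat h_t:\X\to\Y$.
\item The agent moves to a point $v_t\in\Delta(x_t)$ that maximizes $\val(\hat h_t(v))-\val(\hat h_t(x_t))-\cost(x_t,v)$. If no move has positive gain, then $v_t=x_t$.
\item The learner sees $v_t$ and is told whether $\hat h_t(v_t)$ equals the true label $y_t$.
\end{enumerate}
Our upper bounds only use that the agent makes some move of positive gain when one exists, and stays otherwise. Except in Subsection~\ref{sec:agnostic}, $y_t=h^*(v_t)$ for a fixed unknown $h^*$ in the class. We say that the agent is \emph{rejected} if $\hat h_t(v_t)=z_1$. A rejected agent has not moved.

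A graph is \emph{$r$-mobile} if every $v\in B(x,r)$ belongs to $\Delta(x)$ and has $\cost(x,v)<\val(z_2)-\val(z_1)$. The basic example is $G_r$, which has $\Delta(x)=B(x,r)$ and zero costs. For a binary class $\Hc$, we write $\ildim_r(\Hc)$ for its improvement Littlestone dimension on $G_r$. By \cite[Section 3]{ab} it equals the optimal deterministic mistake bound, and the reader may take this as its definition.

The \emph{burden} is $\sum_t\|v_t-x_t\|$. The \emph{unnecessary burden} is the same sum over the rounds in which $h^*(x_t)$ is already at least as valuable as $\hat h_t(v_t)$. We prove upper bounds for the first quantity and lower bounds for the second.

\begin{definition}[Semialgebraic classes]
Let $p\ge2$, and let $\phi:\X\to\R^p$ be a feature map whose first coordinate is $1$. The class $\Hc_{\phi,m}$ consists of all functions
\[
h(x)=\Phi(\operatorname{sign}f_1(x),\dots,\operatorname{sign}f_m(x)),
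\]
where $\Phi:\{-,0,+\}^m\to\Y$ is arbitrary and each $f_i(x)$ is a linear form in $\phi(x)$. If $\phi$ lists the $p=\binom{n+d}{d}$ monomials of degree at most $d$, we denote the class by $\Sc_{n,m,d}$. We write $P=mp$ for the number of real parameters.
\end{definition}

Decision trees of fixed size with polynomial splits, nearest neighbor rules with a fixed number of prototypes, and ReLU networks of fixed architecture each lie in some $\Sc_{n,m,d}$. In our upper bounds for $\Sc_{n,m,d}$, the constants hidden by $O(\cdot)$ depend only on $n,m,d$. The baseline is the online form of the memorization rule of \cite{sharma}.

\begin{observation}
Every binary class has $\ildim_r(\Hc)\le\lceil1/r\rceil^n$. Indeed, give label $1$ exactly to the agents that were wrongly rejected so far. This learner has no false positives, and no two of its mistakes lie in a common cube of side $r$.
\end{observation}

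\section{Sequences in Semialgebraic Sets}\label{sec:geometry}
A set has \emph{complexity at most $\kappa$} if it is a Boolean combination of sign conditions on at most $\kappa$ real polynomials, of degree at most $\kappa$, in at most $\kappa$ variables. The coefficients are unrestricted. By quantifier elimination \cite{bpr}, a projection of such a set has complexity bounded in terms of $\kappa$ alone. We write
\[
\ac(u_1,\dots,u_t)=\Big\{\sum_s\gamma_su_s:\sum_s|\gamma_s|\le1\Big\},\qquad \ac(\emptyset)=\{0\}.
\]
Absolute values of vectors, and inequalities between vectors, are coordinatewise. In this section $R\ge2$ is an integer that stands for $1/r$.

Think of a pair $(x,w)$ as a location together with some magnitudes. The first lemma says that, up to factors polynomial in $R$, the $R^n$ cubes of side $1/R$ come in a bounded number of kinds.

\begin{lemma}\label{lem:color}
For every $\kappa$ there are $\chi$ and $C$ with the following property. For every $R$ and every $Z\subseteq\X\times\R^b$ of complexity at most $\kappa$, the points of $\X$ can be colored with $\chi$ colors so that the following holds. If $(x,w)\in Z$, no coordinate of $w$ is zero, and $x'$ has the color of $x$, then some $(v,w')\in Z$ satisfies $\|v-x'\|\le1/R$ and $|w'|\le R^C|w|$.
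\end{lemma}
\begin{proof}
All constants in this proof depend only on $\kappa$. The set
\[
Y=\{(j,\omega)\in\R^n\times\R^b:\ \exists(v,w')\in Z,\ \ Rv-j\in[0,1]^n,\ \ |w'|\le\omega\}
\]
has complexity at most a constant $\kappa'$. Write each polynomial that defines it as $Q(j,\omega)=\sum_\alpha Q_\alpha(j)\omega^\alpha$. Let $J=\{0,\dots,R-1\}^n$.

Fix one coefficient polynomial $g=Q_\alpha$. Let $\mu(j)\in\mathbb Z^a$ list the monomials in $j$ of degree at most $\kappa'$. Sort $J$ by nondecreasing $|g(j)|$, and call $j$ a \emph{pivot} if $\mu(j)$ is outside the span of the earlier vectors. The first element is a pivot, and there are at most $a$ pivots. Each $\mu(j)$ is a combination of the vectors of the pivots up to $j$. These are integer vectors with entries at most $R^{\kappa'}$, so Cramer's rule bounds the coefficients by $a!R^{\kappa'a}$. Hence the last pivot $j^*$ up to $j$ satisfies
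\[
|g(j^*)|\le|g(j)|\le a\cdot a!\,R^{\kappa'a}|g(j^*)|.
\]
Color $j$ by recording $j^*$ and the sign of $g(j)$ for every coefficient polynomial $g$. This uses a constant number of colors. If $j,j'$ have the same color, then $Q_\alpha(j)$ and $Q_\alpha(j')$ have the same sign and agree up to a factor $R^{C_1}$, for a constant $C_1$. Give each $x\in\X$ the color of some $j\in J$ with $Rx-j\in[0,1]^n$.

Now take $x,w,x'$ as in the statement, with corresponding $j,j'$. For $\tau\ge1$ let $\omega_i=|w_i|\,\tau^{(\kappa'+1)^{i-1}}$. Then $(j,\omega)\in Y$. Distinct monomials $\omega^\alpha$ carry distinct integer powers of $\tau$. Let $M\ge2$ be a constant bounding the number of terms $Q_\alpha(j)\omega^\alpha$ in each $Q$, and let $G=MR^{2C_1}$. The absolute ratio of two given nonzero terms of one $Q$ lies in $[1/G,G]$ for at most one $\tau\in\{1,G^3,G^6,\dots\}$. There are only constantly many pairs of terms, so some $\tau\le G^{O(1)}$ avoids all these events.

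For this $\tau$, either all terms of $Q(j,\omega)$ vanish, or one exceeds each of the others in absolute value by a factor greater than $G$. In the first case all terms of $Q(j',\omega)$ vanish too. In the second case the same term of $Q(j',\omega)$ has the same sign and exceeds the others by a factor greater than $M$. So every $Q$ has the same sign at $(j,\omega)$ and $(j',\omega)$, and $(j',\omega)\in Y$. Since $\omega\le R^C|w|$ for a constant $C$, the lemma follows.
\end{proof}

Lemma~\ref{lem:color} controls boxes in fixed coordinates, whereas we need to control convex hulls. The next lemma provides coordinates in which a box fits inside a hull. It is essential that their number does not depend on $N$.

\begin{lemma}\label{lem:vectors}
For every $q$ there is $K\ge1$, and for every $q,N$ there is $D$, such that the following holds for all $u_1,\dots,u_D\in\R^q$. There are a set $I\subseteq[D]$ of size $N$, a subspace $V\supseteq\{u_i:i\in I\}$, and a set $\mathcal B$ of at most $4^q$ linear forms on $V$, all nonzero at every $u_i$ with $i\in I$, such that each $I'\subseteq I$ of size $q+1$ contains an index $s$ with
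\[
\{u\in V:|\beta(u)|\le|\beta(u_s)|\text{ for all }\beta\in\mathcal B\}\ \subseteq\ K\cdot\ac(u_i:i\in I').
\]
\end{lemma}
\begin{proof}
We use Ramsey's theorem to pass to subsequences, which remain as long as we wish if $D$ is large. First arrange that, for each size up to $q+1$, the subfamilies of that size are all independent or all dependent. The vectors then span a space $V$ of some dimension $e\le q$, and any $e$ of them form a basis. If $e=0$, take $\mathcal B=\emptyset$. Otherwise fix a determinant on $V$ and arrange that it has the same sign, say positive, on all increasing $e$-tuples. Write $[S]>0$ for the determinant of the vectors indexed by $S$, in increasing order. We abbreviate $S\cup\{a,c\}$ to $Sac$.

\emph{Bounding cross ratios.} This step is needed only if $e\ge2$. Let $U=S\cup\{a,a',c,c'\}$ have $e+2$ elements, with $|S|=e-2$ and $a<a'<c<c'$. The three-term Pl\"ucker relation is
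\begin{equation}\label{eq:plucker}
[Sac][Sa'c']=[Saa'][Scc']+[Sac'][Sa'c].
\end{equation}
Define
\[
\rho_U(a,a';c,c')=\frac{[Sac][Sa'c']}{[Sac'][Sa'c]}=1+\frac{[Saa'][Scc']}{[Sac'][Sa'c]}.
\]
Pass to a subsequence on which the truth of $\rho_U(a,a';c,c')\le2$ depends only on the positions of $a,a',c,c'$ within $U$.

We claim that this inequality holds whenever $a,a'$ are consecutive in $U$ and $c,c'$ are consecutive in $U$. Given such positions, choose $S$ and $a_1<a_2<a_3<c_1<c_2<c_3$ so that both $(a_1,a_2;c_1,c_2)$ and $(a_2,a_3;c_2,c_3)$ occupy these positions when added to $S$. Let $\rho,\rho'$ be their cross ratios. Omitting $S$ from the brackets,
\[
(\rho-1)(\rho'-1)=\frac{[a_1a_2][c_2c_3]}{[a_1c_2][a_2c_3]}\cdot\frac{[a_2a_3][c_1c_2]}{[a_2c_1][a_3c_2]}<1,
\]
because each fraction is below $1$ by \eqref{eq:plucker}. So one of $\rho,\rho'$ is at most $2$, and the claim follows.

For fixed $U$, put $\langle ac\rangle=[U\setminus\{a,c\}]$. Then $\rho_U(a,a';c,c')=\langle ac\rangle\langle a'c'\rangle/(\langle ac'\rangle\langle a'c\rangle)$. This expression telescopes in each of its two pairs of arguments. Every cross ratio is therefore a product of at most $e^2$ cross ratios with consecutive pairs, and is at most $K_0=2^{q^2}$. In other words,
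\begin{equation}\label{eq:nested}
\text{all three products in \eqref{eq:plucker} are at most }K_0\,[Sac'][Sa'c].
\end{equation}

\emph{Choosing the forms.} Keep $N+2e$ indices. Call the first $e$ and the last $e$ of them \emph{anchors}, and let $I$ be the rest. For a set $S$ of $e-1$ indices let $\beta_S(u)=\det((u_i)_{i\in S},u)$. Let $\mathcal B$ consist of the $\beta_S$ for which $S$ contains only anchors. There are at most $4^e$ of these, and $|\beta_S(u_s)|=[Ss]>0$ for $s\in I$.

Suppose that $s\in I$, $u\in V$, and $|\beta(u)|\le|\beta(u_s)|$ for all $\beta\in\mathcal B$. We show by induction on $j=|S\cap I|$ that
\begin{equation}\label{eq:forms}
|\beta_S(u)|\le(2K_0)^{j}\,[Ss]\qquad\text{whenever }|S|=e-1\text{ and }s\notin S.
\end{equation}
For $j=0$ this is the assumption. Otherwise write $S=S'\cup\{b\}$ with $b\in I\setminus S'$. Pick a left anchor $a$ and a right anchor $c$ outside $S'$. Expanding $u_b$ in the basis indexed by $S'ac$ gives
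\begin{align*}
[S'ac]\,|\beta_{S'b}(u)|&\le[S'bc]\,|\beta_{S'a}(u)|+[S'ab]\,|\beta_{S'c}(u)|\\
&\le(2K_0)^{j-1}\big([S'bc][S'as]+[S'ab][S'sc]\big)\ \le\ (2K_0)^j\,[S'ac][S'bs].
\end{align*}
The last step is \eqref{eq:nested}, since $a,c$ are the outer two of the indices $a,b,s,c$. This proves \eqref{eq:forms}.

Finally, given $I'$, choose an $e$-subset $A\subseteq I'$ that maximizes $[A]$, and any $s\in I'\setminus A$. Let $u$ be as above. By Cramer's rule and \eqref{eq:forms}, the coefficient of $u_b$ in the expansion of $u$ in the basis $(u_b)_{b\in A}$ has absolute value
\[
\frac{|\beta_{A\setminus\{b\}}(u)|}{[A]}\le(2K_0)^{q}\,\frac{[(A\setminus\{b\})\cup\{s\}]}{[A]}\le(2K_0)^q.
\]
So $K=(q+1)(2K_0)^q$ works.
\end{proof}

\begin{lemma}\label{lem:chain}
For every $\kappa$ there are $D$ and $C$ with the following property. Let $Z\subseteq\X\times\R^q$ have complexity at most $\kappa$, and let $(x_1,u_1),\dots,(x_D,u_D)\in Z$. Then for every $R$ there are $t$ and $(v,u)\in Z$ with $\|v-x_t\|\le1/R$ and $u\in R^C\ac(u_1,\dots,u_{t-1})$.
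\end{lemma}
\begin{proof}
For any subspace $V$ and any set $\mathcal B$ of at most $4^q$ linear forms on it, the set
\[
Z'=\{(x,(\beta(u))_{\beta\in\mathcal B}):(x,u)\in Z,\ u\in V\}
\]
has complexity bounded in terms of $\kappa$. Let $\chi,C'$ be the constants of Lemma~\ref{lem:color} for this bound. Apply Lemma~\ref{lem:vectors} with $N=\chi(q+1)+1$ to obtain $D$ and $I,V,\mathcal B$, and color $\X$ according to the resulting $Z'$.

There are $q+2$ indices $i\in I$ whose points $x_i$ have the same color. Let $t$ be the last of them, let $I'$ be the others, and let $s\in I'$ be given by Lemma~\ref{lem:vectors}. By Lemma~\ref{lem:color} there is $(v,u)\in Z$ with $u\in V$, $\|v-x_t\|\le1/R$, and $|\beta(u)|\le R^{C'}|\beta(u_s)|$ for all $\beta\in\mathcal B$. Hence $u\in KR^{C'}\ac(u_i:i\in I')$, and we take $C=C'+\log K$.
\end{proof}

We now replace the factor $R^C$ by a constant. If the hull of the earlier vectors keeps doubling in all directions, it soon absorbs this factor. If it fails to double in some direction, we can project that direction away.

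\begin{theorem}\label{thm:potential}
For every $q$ and $\kappa$ there is $A\ge1$ with the following property. Let $Z\subseteq\X\times\R^q$ have complexity at most $\kappa$, and let $(x_1,u_1),\dots,(x_N,u_N)\in Z$ with $N\ge A\log^qR$. Then there are $t$ and $(v,u)\in Z$ with
\[
\|v-x_t\|\le1/R\qquad\text{and}\qquad u\in(3^q-1)\,\ac(u_1,\dots,u_{t-1}).
\]
\end{theorem}
\begin{proof}
We use induction on $q$. For $q=0$ take $t=1$ and $v=x_1$. Let $q\ge1$. For linear maps $\ell:\R^q\to\R$ and $\Pi:\R^q\to\R^{q-1}$, the set
\[
Z_{\ell,\Pi}=\{(x,\Pi u):(x,u)\in Z,\ |\ell(u)|\le1\}
\]
has complexity bounded in terms of $\kappa$. Let $N'=O(\log^{q-1}R)$ be a length for which the theorem holds for all these sets. Take $D,C$ from Lemma~\ref{lem:chain} and let $g=\lceil C\log R\rceil$. For $A$ large enough, the sequence begins with $D(g+1)$ consecutive blocks of length $N'$. Let $K_j$ be the hull $\ac$ of the vectors in the first $j$ blocks, and let $H_t=\ac(u_1,\dots,u_{t-1})$.

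Case 1: $2K_j\subseteq K_{j+1}$ for all $j<D(g+1)$. Pick an index $t_i$ in block $i(g+1)$ for each $i\in[D]$. Lemma~\ref{lem:chain} gives $i$ and $(v,u)\in Z$ with $\|v-x_{t_i}\|\le1/R$ and
\[
u\in2^gK_{(i-1)(g+1)}\subseteq K_{i(g+1)-1}\subseteq H_{t_i}.
\]

Case 2: $2K_j\not\subseteq K_{j+1}$ for some $j$. Then a vector $u^*$ from the first $j$ blocks has $2u^*\notin K_{j+1}$. Since $K_{j+1}$ is compact, convex and symmetric, some linear form $\ell$ has $\ell(2u^*)=1$ and $|\ell|\le1$ on $K_{j+1}$. Let $\Pi u=u-2\ell(u)u^*$, which takes values in $\ker\ell\cong\R^{q-1}$. Apply the induction hypothesis to $Z_{\ell,\Pi}$ and block $j+1$. We obtain $t$ in that block and $(v,u)\in Z$ with $\|v-x_t\|\le1/R$, $|\ell(u)|\le1$, and
\[
\Pi u\in(3^{q-1}-1)\,\ac(\Pi u_s:s<t\text{ in block }j+1).
\]
Each such $\Pi u_s=u_s-2\ell(u_s)u^*$ lies in $3H_t$. Hence $u=\Pi u+2\ell(u)u^*$ lies in $(3(3^{q-1}-1)+2)H_t=(3^q-1)H_t$.
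\end{proof}

\section{Bandit Feedback Multiclass - Unknown Graph}\label{sec:learner}
Fix the class $\Sc_{n,m,d}$ and its feature map $\phi$. Suppose that a polynomial $f$ is positive at points $a_1,a_2,\dots$, and that we know the values $f(a_l)$ up to a common factor and a small relative error. Then we can certify $f(v)>0$ whenever $\phi(v)=\sum_lc_l\phi(a_l)$ and the sum $\sum_lc_lf(a_l)$ is positive without much cancellation. Theorem~\ref{thm:potential} will supply such a $v$ near a later agent. The learner does not see the values $f(a_l)$, so it guesses their ratios from a short list, which it computes from the linear dependencies among past agents.

\begin{definition}[Candidate regions]
Let $F=(x_1,\dots,x_t)$ be a sequence of points, and let $\eps=3^{-P-1}$. A \emph{circuit} is a minimal set of indices whose vectors $\phi(x_a)$ are linearly dependent. It has a relation $\sum_ac_a\phi(x_a)=0$, unique up to scaling, with all $c_a\ne0$. Let $\Lambda(F)$ be the set of all ratios $|c_b/c_a|$ arising from circuits, and let
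\[
W(F)=\{\lambda(1+\eps)^\nu:\ \lambda\in\Lambda(F),\ \nu\in\mathbb Z,\ 1/p\le(1+\eps)^\nu\le2p\}.
\]
Choose points $a_1,\dots,a_P$ from $F$, with repetition allowed, and weights $w_{il}\in W(F)$ for $i\in[m]$, $l\in[P]$. The corresponding \emph{region} is the set of $v\in\X$ such that for every $i\in[m]$ there is $c\in\R^P$ with
\begin{equation}\label{eq:region}
\phi(v)=\sum_lc_l\phi(a_l)\qquad\text{and}\qquad\sum_lc_lw_{il}>\eps\sum_l|c_l|w_{il}.
\end{equation}
We denote the set of all regions by $\Reg(F)$. A point $x$ is \emph{$(h,r)$-covered} by $F$ if some $E\in\Reg(F)$ meets $B(x,r)$ and $h$ takes the value $h(x)$ on all of $E$.
\end{definition}

If $F'$ is a subsequence of $F$, then $\Reg(F')\subseteq\Reg(F)$. A circuit has at most $p+1$ elements, so $|W(F)|=O(t^{p+1})$ and
\begin{equation}\label{eq:count}
|\Reg(F)|=O\big(t^{P+mP(p+1)}\big)=O\big(t^{2P^2}\big).
\end{equation}

We first show that the list contains the required ratios along a long subsequence. Let $g_1,\dots,g_m$ be linear forms in $\phi$ that are positive at $x_1,\dots,x_T$. Call distinct indices $a,b$ \emph{$i$-linked at time $t$} if $g_i(x_a)/g_i(x_b)\in[\lambda/p,p\lambda]$ for some $\lambda\in\Lambda(x_1,\dots,x_t)$. This relation is symmetric, and it persists as $t$ grows.

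\begin{lemma}\label{lem:link}
If $T\ge(2mN)^P$, there are $s_0<s_1<\dots<s_N$ such that, for all $1\le j<N$ and all $i$, the indices $s_j$ and $s_0$ are $i$-linked at time $s_{j+1}-1$.
\end{lemma}
\begin{proof}
Say that $I\subseteq[T]$ has \emph{width} $(\nu_1,\dots,\nu_m)$ if, for each $i$, every $S\subseteq I$ of size $\nu_i+1$ contains a pair that is $i$-linked at time $\max S$. If some $\nu_i=0$, then $I$ is empty.

The set $[T]$ has width $(p,\dots,p)$. Indeed, any $p+1$ indices contain a circuit, and its relation gives $\sum_ac_ag_i(x_a)=0$. Let $a$ index a term of largest absolute value. Some other term $b$ has $|c_b|g_i(x_b)\ge|c_a|g_i(x_a)/p$. So $g_i(x_a)/g_i(x_b)\in[\lambda,p\lambda]$ for $\lambda=|c_b/c_a|$.

We prove by induction on $\sigma=\sum_i\nu_i$ that a set $I$ of width $(\nu_1,\dots,\nu_m)$ and size at least $(2mN)^\sigma$ contains the required indices. For $\sigma=0$ no such set exists. For $\sigma\ge1$, let $s_0=\min I$ and form $N$ consecutive blocks of size $m(2mN)^{\sigma-1}$ from the rest of $I$. Suppose that every block contains an index that is $i$-linked to $s_0$, for all $i$, at the time the block ends. Then these indices are the required $s_1,\dots,s_N$.

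Otherwise, some block contains a set $I'$ of size $(2mN)^{\sigma-1}$ such that, for one fixed $i$, no member of $I'$ is $i$-linked to $s_0$ when the block ends. Any $\nu_i$ members of $I'$, together with $s_0$, contain a pair that is $i$-linked at the time of the last of them. This pair cannot involve $s_0$. So $I'$ has the width of $I$ with $\nu_i$ lowered by one, and the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:cover}
There is $L(r)=O(\log^{P^2}(1/r))$ such that, for every $h\in\Sc_{n,m,d}$, every sequence of at least $L(r)$ points contains a point that is $(h,r)$-covered by its predecessors.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_m$ define $h$. Losing a factor of $3^m$ in length, pass to a subsequence $x_1,\dots,x_T$ on which each $f_i$ has constant sign. Let $g_i$ be $f_i$, $-f_i$ or $1$ according to whether this sign is $+$, $-$ or $0$. Define
\[
\psi(v)=\Big(\frac{\phi(v)}{g_1(v)},\dots,\frac{\phi(v)}{g_m(v)}\Big)\in\R^P,\qquad
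Z=\{(v,\psi(v)):v\in\X,\ g_i(v)>0\text{ for all }i\}.
\]
The complexity of $Z$ is bounded in terms of $n,m,d$. Let $R=\lceil1/r\rceil$ and $N=\lceil A\log^PR\rceil$, with $A$ from Theorem~\ref{thm:potential}, and set $L(r)=3^m(2mN)^P$.

Take $s_0<\dots<s_N$ from Lemma~\ref{lem:link}, and apply Theorem~\ref{thm:potential} to $x_{s_1},\dots,x_{s_N}$. We obtain $j$ and $v\in B(x_{s_j},r)$, with all $g_i(v)>0$, such that
\begin{equation}\label{eq:combination}
\psi(v)=\sum_{l=1}^P\gamma_l\psi(a_l),\qquad\sum_l|\gamma_l|\le3^P,\qquad a_l\in\{x_{s_1},\dots,x_{s_{j-1}}\}.
\end{equation}
Here $j\ge2$ because $\psi(v)\ne0$. Also, $P$ terms suffice because a representation of least $\ell_1$ norm can be chosen to use independent vectors. Let $F$ consist of the predecessors of $x_{s_j}$, and let $\rho_{il}=g_i(a_l)/g_i(x_{s_0})$. By Lemma~\ref{lem:link} there are $w_{il}\in W(F)$ with $\rho_{il}\le w_{il}\le(1+\eps)\rho_{il}$. Let $E\in\Reg(F)$ be the region with these points and weights.

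\emph{The point $v$ is in $E$.} Fix $i$ and put $c_l=\gamma_lg_i(v)/g_i(a_l)$. The $i$th block of \eqref{eq:combination} says that $\phi(v)=\sum_lc_l\phi(a_l)$. Applying the linear form $g_i$ gives $\sum_l\gamma_l=1$. With $\theta=g_i(v)/g_i(x_{s_0})>0$ we have $c_l\rho_{il}=\theta\gamma_l$. Therefore
\[
\sum_lc_lw_{il}\ge\theta(1-\eps3^P)=\tfrac23\theta>\theta\eps(1+\eps)3^P\ge\eps\sum_l|c_l|w_{il}.
\]

\emph{The function $h$ equals $h(x_{s_j})$ on $E$.} Let $v'\in E$, fix $i$, and let $c$ be as in \eqref{eq:region} for $v'$. If $f_i$ vanishes on our subsequence, then $f_i(v')=\sum_lc_lf_i(a_l)=0$. Otherwise,
\[
\frac{g_i(v')}{g_i(x_{s_0})}=\sum_lc_l\rho_{il}\ge\sum_lc_lw_{il}-\eps\sum_l|c_l|w_{il}>0.
\]
In both cases $f_i$ has the same sign at $v'$ and at $x_{s_j}$.
\end{proof}

An \emph{expert} is a pair $(E,y)$ of a region and a label $y\ne z_1$. It is \emph{sound} for $h$ if $h=y$ on all of $E$. Algorithm~\ref{alg:main} builds experts from the agents it has wrongly rejected, and trusts each expert until it errs.

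\begin{algorithm}[tb]
\caption{Region Elimination}\label{alg:main}
\begin{algorithmic}
\STATE Initialize $F$ to the empty sequence and $\mathcal D=\emptyset$
\FOR{$t=1,2,\dots$}
\STATE Let $\mathcal E=\big(\Reg(F)\times(\Y\setminus\{z_1\})\big)\setminus\mathcal D$
\STATE Let $\hat h_t(v)$ be the most valuable $y$ such that $v\in E$ for some $(E,y)\in\mathcal E$, or $z_1$ if there is none
\STATE Publish $\hat h_t$ and observe $v_t$
\IF{the prediction is wrong and $\hat h_t(v_t)=z_1$}
\STATE Append $v_t$ to $F$
\ELSIF{the prediction is wrong}
\STATE Add to $\mathcal D$ every $(E,y)\in\mathcal E$ with $v_t\in E$ and $y=\hat h_t(v_t)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $r$, every $r$-mobile graph and every sequence realizable by $\Sc_{n,m,d}$, Algorithm~\ref{alg:main} makes $O\big(k\log^{2P^4}(1/r)\big)$ mistakes. This remains true if each agent has a different $r$-mobile graph. In particular, in the binary case,
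\[
\ildim_r(\Sc_{n,m,d})=O\big(\log^{2P^4}(1/r)\big).
\]
\end{theorem}
\begin{proof}
An expert that is sound for $h^*$ never enters $\mathcal D$. Suppose that $x_t$ is wrongly rejected. Then $v_t=x_t$ and $h^*(x_t)\ne z_1$. The agent had no profitable move, so by mobility $\hat h_t=z_1$ on $B(x_t,r)$. If $x_t$ were $(h^*,r)$-covered by the current $F$, the region of a sound expert in $\mathcal E$ would meet this ball, which is impossible. Hence no point of $F$ is covered by its predecessors, and $|F|<L(r)$ at all times by Lemma~\ref{lem:cover}.

Every other mistake adds a new expert to $\mathcal D$. By \eqref{eq:count}, only $O(kL(r)^{2P^2})$ experts are ever created.
\end{proof}

\subsection{Price of Negligible Burden}\label{sec:burden}
A published classifier may draw an agent a long way. The protocol of \cite{ab} lets the learner see $x_t$ first, so it can limit its offer to a small ball. The mistake bound depends so weakly on the radius that the radii can be made summable.

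\begin{theorem}\label{thm:burden}
For every $\delta\in(0,1]$ there is a deterministic learner for $\Sc_{n,m,d}$ whose burden over all rounds is at most $\delta$. On every $r$-mobile graph and for every $T$, it makes $O\big(k\log^{2P^4}(T/(\delta r))\big)$ mistakes in the first $T$ rounds of a realizable sequence.
\end{theorem}
\begin{proof}
Let $r_t=\delta/(t(t+1))$. Run Algorithm~\ref{alg:main}, but set $\hat h_t=z_1$ outside $B(x_t,r_t)$. No agent moves to a point labeled $z_1$, so the burden is at most $\sum_tr_t=\delta$. In the first $T$ rounds the classifier is unchanged on $B(x_t,\min\{r,r_T\})$. The proof of Theorem~\ref{thm:main} therefore applies to these rounds with radius $\min\{r,r_T\}$.
\end{proof}

\subsection{Price of Corrupted Labels}\label{sec:agnostic}
Now let an oblivious adversary fix agents $x_1,\dots,x_T$ and arbitrary labelings $c_t:\X\to\Y$, with $y_t=c_t(v_t)$. Let $\mathrm{OPT}$ be the minimum, over $h\in\Sc_{n,m,d}$, of the number of rounds in which $c_t$ and $h$ differ somewhere on $B(x_t,r)$. An agent near the boundary of $h$ costs the comparator nothing if the labels in that round agree with $h$.

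\begin{theorem}
Let $\gamma=1/(4P^2+2)$. Given $T$ and $r$, there is a randomized learner that moves each agent by at most $r$ and, on every $r$-mobile graph, makes at most $\mathrm{OPT}+O\big(kT^{1-\gamma}\log^{P^2}(1/r)\big)$ mistakes in expectation. In particular, its burden is at most $\delta$ if $r\le\delta/T$.
\end{theorem}
\begin{proof}
Let $h$ attain $\mathrm{OPT}$. Before the game, mark each round independently with probability $\pi=T^{\gamma-1}$. Let $F_t$ list the agents of the marked rounds before $t$. Call round $t$ \emph{uncovered} if $x_t$ is not $(h,r)$-covered by $F_t$. By Lemma~\ref{lem:cover}, fewer than $L(r)$ rounds are both marked and uncovered. The mark of a round is independent of whether that round is uncovered. So the expected number of uncovered rounds is at most $L(r)/\pi$.

Condition on the marks, and let $f$ be their number. By \eqref{eq:count}, the sequences $F_t$ generate at most $N=O(k(f+1)^{2P^2})$ experts in total. Number them in order of appearance. Action $0$ labels everything $z_1$. Call action $i\in[N]$ \emph{available} if expert $i$ already exists and its region meets $B(x_t,r)$. An available action gives the expert's label to one fixed point of this intersection, and $z_1$ to all other points. An unavailable action acts like action $0$. Each $A\subseteq[N]$ defines a policy that plays the first available action in $A$, or action $0$ if there is none. The policy of the sound experts is correct in every covered round in which $c_t=h$ on $B(x_t,r)$.

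With $N+1$ actions, $2^N$ policies and bandit feedback, the algorithm Exp4 \cite{exp4} has expected regret $O(\sqrt{T(N+1)\log 2^N})=O(N\sqrt T)$. The binomial variable $f$ has mean $T^\gamma\ge1$, so $\E N=O(kT^{2P^2\gamma})$. The bound follows because $2P^2\gamma+\frac12=1-\gamma$.
\end{proof}

\section{Binary Classes - Lower Bounds}

\subsection{Every Power of the Logarithm Is Needed}\label{sec:powers}
Thresholds suggest that the right bound might be $O(\log(1/r))$, the cost of one binary search. The next class lets the adversary restart a search many times at smaller scales. The learner could escape by moving the agent back to a larger scale, but to do so it must solve a second, slower search. That search is protected by a third, and so on.

\begin{theorem}\label{thm:powers}
For every fixed $q\ge1$, as $r\to0$,
\[
\ildim_r(\Sc_{3q-1,\,2q,\,3})=\Omega\Big(\Big(\frac{\log(1/r)}{\log\log(1/r)}\Big)^{q}\Big).
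\]
\end{theorem}
\begin{proof}
Name the coordinates $s_1,\dots,s_q,y_1,\dots,y_q,e_1,\dots,e_{q-1}$, and put $e_0=e_q=1$. Affine functions $\lambda_1,\dots,\lambda_q:\R\to\R$ define the hypothesis that is positive exactly when
\begin{equation}\label{eq:locks}
|y_l-\lambda_l(e_{l-1})|<s_l\,e_l\,e_{l-1}\qquad\text{for all }l\in[q].
\end{equation}
It belongs to $\Sc_{3q-1,2q,3}$. Let $U$ be a positive integer, $T=U^q$ and $K=16T+1$. We force $T$ mistakes on any deterministic learner whenever $r\le K^{-U}/2$. This condition allows $U=\Omega(\log(1/r)/\log\log(1/r))$, which gives the theorem.

Let $\eta_i=K^{-U(i-1)}$. Put $b_{1,i}(e)=1$, and $b_{l,i}(e)=\eta_i-e$ for $l\ge2$. The target will be
\[
\lambda_l=16\sum_{i=1}^Ta_{l,i}K^{-i}b_{l,i},\qquad\text{with digits }a_{l,i}\in\{0,\dots,T\}.
\]
In round $t\in[T]$ let $i_l=\lceil t/U^{l-1}\rceil$ for $l\in[q+1]$. In each round the adversary forbids at most one value of one of the digits $a_{l,i_l}$. After the last round with $i_l=i$, it fixes $a_{l,i}$ to the least value that is not forbidden. Such a value exists because there are only $T$ rounds. Unused digits are $0$. The agent in round $t$ is given by
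\[
e_l=\eta_{i_{l+1}},\qquad s_l=K^{-i_l}/e_l,\qquad y_l=16\sum_{i<i_l}a_{l,i}K^{-i}b_{l,i}(e_{l-1})\qquad(l\in[q]).
\]
This uses only digits that are already fixed, and it gives $e_q=1$, $s_l\in[K^{-U},K^{-1}]$ and $y_l\in[0,1]$. If $e\ge e_{l-1}$ and $i>i_l$, then $|b_{l,i}(e)|\le e$. Hence, whatever the later digits are,
\begin{equation}\label{eq:tail}
\Big|16\sum_{i>i_l}a_{l,i}K^{-i}b_{l,i}(e)\Big|<K^{-i_l}e\qquad\text{for }e\ge e_{l-1}.
\end{equation}

False negative: if the learner rejects the agent, the adversary forbids nothing, so $a_{1,t}=0$. For $l\ge2$ we have $b_{l,i_l}(e_{l-1})=0$. Thus the term $i=i_l$ of $\lambda_l(e_{l-1})$ vanishes for every $l$. Now \eqref{eq:tail} gives \eqref{eq:locks}, and the agent is positive.

False positive: suppose the agent receives label $1$ at a point $v=(s',y',e')$ within distance $r$. Let $l$ be the largest index in $\{2,\dots,q\}$ with $e'_{l-1}>2e_{l-1}$, or $l=1$ if there is none. Write $e=e'_{l-1}$. We have $e'_l\le2e_l$ and $s'_l\le\frac32s_l$, so the right side of condition $l$ at $v$ is at most $3K^{-i_l}e$. By \eqref{eq:tail}, this condition can hold only if
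\[
\Big|y'_l-16\sum_{i\le i_l}a_{l,i}K^{-i}b_{l,i}(e)\Big|<4K^{-i_l}e.
\]
The only undetermined digit here is $a_{l,i_l}$. Its coefficient has absolute value at least $8K^{-i_l}e$, because $|b_{l,i_l}(e)|\ge e/2$. So at most one value of the digit satisfies the inequality. The adversary forbids that value, and $v$ is negative.

In both cases the learner errs, and all the labels agree with the final target.
\end{proof}

\subsection{One Sigmoid Unit}\label{sec:sigmoid}
Lemma~\ref{lem:color} fails for functions that pass through many widely separated scales. We show that the mistake bound fails with it. For $w:[0,1]\to[0,1]$, let $\Hc_w$ be the class on $[0,1]^2$ of the hypotheses
\[
h_\theta(s,y)=\mathbf 1[\,|y-\theta|\le w(s)\,],\qquad\theta\in[0,1].
\]

\begin{lemma}\label{lem:funnel}
Let $T\ge1$, $K=16T^2$ and $\rho>0$. Suppose that $s_1,\dots,s_T\in[0,1]$ satisfy $w(s_t)\ge K^{1-3t}/2$, and $w(s)\le K^{2-3t}$ whenever $|s-s_t|\le\rho$. Call a round \emph{bad} if the learner errs, or if an agent that is already positive moves farther than $\rho$. Then for every graph and every randomized learner, some target in $\Hc_w$ and some fixed sequence of $T$ agents produce at least $T/4$ bad rounds in expectation.
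\end{lemma}
\begin{proof}
We draw nested closed intervals $I_t$ of length $K^{3-3t}$, starting from $I_1=[0,1]$. Consider the two \emph{end pieces} of $I_t$, each of length $K^{1-3t}/2$. Cut each into $K/2$ equal parts, and let $I_{t+1}$ be uniform among these $K$ parts. Let $\theta_t$ be the left endpoint of $I_t$. The agents are $x_t=(s_t,\theta_t)$, and the target is $h_{\theta_{T+1}}$. Agents break ties by a fixed rule.

The two end pieces are more than $2K^{2-3t}$ apart. So a point within distance $\rho$ of $x_t$ cannot be positive both for a parameter in the left piece and for one in the right piece. The agent $x_t$ is positive for all parameters in the left piece, and hence for none in the right piece.

Consider an auxiliary game in which round $t$ is labeled by $h_{\theta_{t+1}}$. In that game $v_t$ and the prediction depend only on $I_1,\dots,I_t$ and the learner's coins. Condition on these. If the agent is rejected or moves farther than $\rho$, the round is bad when $I_{t+1}$ lies in the left piece. If the agent is accepted within distance $\rho$, the round is bad for at least one of the two pieces. So the expected number of bad rounds is at least $T/2$.

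The set of $\theta$ with $h_\theta(v_t)=1$ is an interval. Hence $\theta\mapsto h_\theta(v_t)$ is constant on $I_{t+1}$ for all but at most $4$ of the $K$ choices. Since $\theta_{T+1}\in I_{t+1}$, the auxiliary and the real game coincide with probability at least $1-4T/K$. The real game therefore has at least $T/2-4T^2/K\ge T/4$ bad rounds in expectation. Some fixed choice of the intervals does at least as well.
\end{proof}

Let $\sigma(u)=1/(1+e^{-u})$. Let $\Hc_\sigma$ consist of the classifiers on $[0,1]^2$ that are positive when
\[
\sigma(-\lambda s)-\max\{y-\theta,0\}-\max\{\theta-y,0\}\ge0,\qquad\lambda\ge0,\ \theta\in[0,1].
\]
Like every network of fixed size with these activations, it has finite VC dimension \cite{macintyre}.

\begin{theorem}
On any graph and for any $T$, every randomized learner for $\Hc_\sigma$ has a realizable sequence of length $T$ on which
\[
\E[\text{mistakes}]+3T\cdot\E[\text{unnecessary burden}]\ge T/4.
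\]
On $G_r$, every randomized learner can be forced to make $\lfloor1/(3r)\rfloor/4$ mistakes in expectation.
\end{theorem}
\begin{proof}
Let $\lambda=3T\ln K$ and $w(s)=\sigma(-\lambda s)$, which lies in $[e^{-\lambda s}/2,\,e^{-\lambda s}]$. Lemma~\ref{lem:funnel} applies with $s_t=(3t-1)/(3T)$ and $\rho=1/(3T)$. Each bad round is a mistake or adds more than $\rho$ to the unnecessary burden. On $G_r$ with $T=\lfloor1/(3r)\rfloor$, no agent can move farther than $\rho$, so every bad round is a mistake.
\end{proof}

\section{General Features - A Dichotomy}\label{sec:dichotomy}
We now determine which functions can take the place of polynomials. Let $\mathfrak R$ be an expansion of the real field. Here \emph{definable} means first-order definable with parameters. The structure is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. It is \emph{polynomially bounded} if every definable function $\R\to\R$ is eventually bounded by a polynomial. For example, restricted analytic functions and real powers generate a structure with both properties. Miller \cite{miller} proved that an o-minimal structure that is not polynomially bounded defines $\exp$.

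We need a replacement for Lemma~\ref{lem:color}, and for it we use the following results. Let $\mathfrak R$ be o-minimal and polynomially bounded. Let $\mathfrak R^*$ be its ultrapower by a nonprincipal ultrafilter on $\mathbb N$, and let $\mathcal O$ be the convex hull of $\R$ in $\mathfrak R^*$. Then $(\mathfrak R^*,\mathcal O)$ is a $T$-convex valued field in the sense of \cite{vddl}. Write $\mathbf k$ for the residue field and $\Gamma$ for the value group. Van den Dries \cite[Theorem B and Proposition 5.8]{vdd} showed that, in this structure and its elementary extensions:
\begin{enumerate}[label=(\alph*)]
\item every definable subset of $\Gamma^b$ is definable in $\Gamma$ alone, viewed as an ordered vector space over the field of exponents of $\mathfrak R$;
\item every definable map $\mathbf k\to\Gamma$ has finite image.
\end{enumerate}

\begin{lemma}\label{lem:ominimal}
Let $\mathfrak R$ be o-minimal and polynomially bounded, and let $(Z_a)$ be a definable family of subsets of $\X\times\R^b$. There is $\chi$, and for every $N$ there is $C$, with the following property. Take any $a$, any $r$, and any $(x_1,w_1),\dots,(x_N,w_N)\in Z_a$ such that no $w_t$ has a zero coordinate. Then $[N]$ can be colored with $\chi$ colors so that, whenever $s,t$ have the same color, some $(v,w)\in Z_a$ satisfies $\|v-x_t\|\le r$ and $|w|\le r^{-C}|w_s|$.
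\end{lemma}
\begin{proof}
Work first in a sufficiently saturated elementary extension of $(\mathfrak R^*,\mathcal O)$. Fact (b) extends to maps $\mathbf k^n\to\Gamma$ by induction on $n$. Indeed, fixing the first $n-1$ variables leaves a finite image, whose size is bounded by saturation, and whose $i$th smallest element is a definable function of these variables.

For $\xi\in\mathbf k^n$, let $W_{a,\xi}\subseteq\Gamma^b$ be the set of valuation vectors of those $w$ without zero coordinates for which $(x,w)\in Z_a$ for some $x$ of residue $\xi$. By (a) and saturation, all these sets belong to one family $(W'_\gamma)$ definable in $\Gamma$. Ordered vector spaces with a named nonzero element have definable choice, so we may assume that each member of this family has a unique parameter tuple $\gamma$. For fixed $a$, the map sending $\xi$ to the parameter of $W_{a,\xi}$ is definable, and so has finite image. By saturation, the number of distinct sets $W_{a,\xi}$ for fixed $a$ is at most some $\chi$ independent of $a$. This bound is a first-order statement, so it also holds in $(\mathfrak R^*,\mathcal O)$.

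Given $a$ and $N$ points over $\mathfrak R^*$, color $t$ by $W_{a,\xi_t}$, where $\xi_t$ is the residue of $x_t$. If $s,t$ have the same color, some $(v,w)\in Z_a$ has $v-x_t$ infinitesimal and $|w|\le M|w_s|$ for a real number $M$.

Back over $\R$, let $M(r)$ be the infimum of the factors that can stand in place of $r^{-C}$ in the lemma, for all $a$ and all $N$-tuples of points. Suppose that $M(r)=\infty$ for some $r$. Counterexamples for the factors $1,2,\dots$ then give, by \L o\'s's theorem, a configuration over $\mathfrak R^*$ for which no real factor works. This contradicts the previous paragraph. So $M$ is finite. It is also definable and nonincreasing, and polynomial boundedness gives $C$ with $M(r)<r^{-C}$ on $(0,1/2]$.
\end{proof}

\begin{theorem}
Let $\mathfrak R$ be an o-minimal expansion of the real field.
\begin{enumerate}
\item If $\mathfrak R$ is polynomially bounded, all the bounds of Section~\ref{sec:learner} hold for $\Hc_{\phi,m}$, for every definable feature map $\phi$ and every $m$, with constants depending on $\phi$ and $m$. In particular, $\ildim_r(\Hc_{\phi,m})=O(\log^{2P^4}(1/r))$.
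\item Otherwise, some definable $\phi:[0,1]^2\to\R^3$ has $\ildim_r(\Hc_{\phi,2})\ge r^{-1/2+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, replace the sets of complexity at most $\kappa$ by the members of a definable family in Lemma~\ref{lem:chain} and Theorem~\ref{thm:potential}. The sets $Z'$ and $Z_{\ell,\Pi}$ in their proofs again form definable families, with the coefficients of the linear maps as extra parameters. The proof of Lemma~\ref{lem:chain} colors only $N$ points, and needs only that $\chi$ is independent of $N$. So Lemma~\ref{lem:ominimal} can replace Lemma~\ref{lem:color}. Section~\ref{sec:learner} uses only that the $f_i$ and the constant $1$ are linear forms in $\phi$, and that the sets $Z$ in Lemma~\ref{lem:cover} form a definable family.

For the second part, Miller's theorem shows that $w(s)=e^{-1/s}$, with $w(0)=0$, is definable. Let $\phi(s,y)=(1,y,w(s))$, so that $\Hc_w\subseteq\Hc_{\phi,2}$. Lemma~\ref{lem:funnel} applies with $s_t=1/((3t-1)\ln K)$ and $\rho=1/(9T^2\ln K)$, because $s_t+\rho\le1/((3t-2)\ln K)$. It forces $T/4$ mistakes on $G_r$ whenever $r\le\rho$, which allows $T=r^{-1/2+o(1)}$.
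\end{proof}

\section{Conclusion}
For semialgebraic classes, a very small ability to improve turns a problem with no finite mistake bound into one with a polylogarithmic bound. The learner does not need to know how the agents can move, and the total effort it asks of them can be made as small as desired. Finite VC dimension does not give this guarantee, and among o-minimal feature languages it is lost exactly when exponentiation becomes definable.

Several questions remain.
\begin{enumerate}
\item What is the right exponent for $\Sc_{n,m,d}$, and can the leading constant be made moderate? Theorem~\ref{thm:powers} shows that the exponent is unbounded, but it is far from the upper bound $2P^4$.
\item Theorem~\ref{thm:powers} concerns deterministic learners. Can randomized learners achieve $O(\log(1/r))$ mistakes on every semialgebraic class?
\item Does the dichotomy extend to all definable classes, including those that depend nonlinearly on their parameters?
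\item Mobility requires small moves in every direction. If some features are immutable, thresholds on those features remain unlearnable. Which pairs of a semialgebraic class and a semialgebraic improvement graph have finite $\ildim$?
\end{enumerate}

\end{document}
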